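# When Structural Causal Models Suffice: A Classification of Dynamical Systems at Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blom, Bongers and Mooij exhibited a chemical reaction whose equilibria are not described by any Structural Causal Model (SCM) on the same variables, and asked where the SCM assumption is tenable. We classify the systems for which it is, locally around a regular semistable fixed point of an analytic system. Under a generic nonresonance condition, the following are equivalent: an SCM with latent variables captures all interventions; SCMs approximate them arbitrarily well; the effect of an intervention does not depend on how it is carried out; and no intervention creates a constant of motion. We determine all systems with these properties. After aggregating variables, their conservation laws are the invariants of a Lie algebra that acts on each variable by translations, affine maps or Möbius maps. For reaction networks the criterion reduces to a rank test, which every complex-balanced network passes. Systems that meet the criterion obey the σ-separation Markov property in the graph of their differential equations.

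## 1 INTRODUCTION

Causal inference from equilibrium data usually starts from the assumption that the data come from an SCM. Mooij et al. (2013) justified this for differential equations that forget their initial conditions under every intervention. Many systems do not forget them, because they have conservation laws. Blom et al. (2019) showed that the basic enzyme reaction has no SCM on its four variables, and introduced Causal Constraints Models (CCMs), which can describe any system. They closed by asking whether SCMs are tenable in domains such as biochemistry.

We answer with necessary and sufficient conditions on the differential equations (Theorem 1). Once latent variables or arbitrarily small errors are allowed, dependence on initial conditions is not itself an obstacle. There are two obstacles. One is a subsystem that integrates an outside signal, which is visible in the Jacobian. The other is a family of conservation laws that does not have a specific Lie-algebraic form, of which stoichiometry is the commutative case. When both are absent, conditional independences can be read from the graph of the differential equations.

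Earlier work approaches the question from two sides. Bongers et al. (2018) construct SCMs whose solutions include the equilibria, without selecting the one that is reached. Blom et al. (2021) and Mooij (2026) derive Markov properties from a given set of equilibrium equations. On the axiomatic side, uniquely solvable SCMs are characterized by effectiveness, composition and reversibility (Galles and Pearl, 1998; Halpern, 2000; Ibeling and Icard, 2023), and Peters and Halpern (2021) relate such axioms to CCMs. These results do not say which differential equations satisfy the axioms.

The Lie algebras that we find are familiar from superposition rules (Lie and Scheffers, 1893; Cariñena et al., 2007) and from coupled identical units (Watanabe and Strogatz, 1993; Marvel et al., 2009; Martens and Dharmavaram, 2026; Tokunaga, 2026). Those works study copies of a single equation. We assume no symmetry, and derive the Lie algebra from the existence of a causal model.

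Our results are local and concern analytic systems. One implication needs a nonresonance condition on the Jacobian. If the Jacobian has no zero row, this condition holds for almost all time scales and for all diagonally dissipative systems. It is not needed for reaction networks.

### 1.1 STRUCTURAL CAUSAL MODELS

Let $\mathcal I=\{1,\dots,p\}$ and write $-J=\mathcal I\setminus J$. An SCM has real endogenous variables $x_1,\dots,x_p$, possibly further *latent* endogenous variables, and an exogenous input $e\in\mathbb R^p$. Each endogenous variable has one equation, which sets it equal to a measurable function of the endogenous variables and $e$. Cycles and self-cycles are allowed.

The intervention $\mathrm{do}(I,\xi)$, for $I\subseteq\mathcal I$, replaces the equations of $x_I$ by $x_I=\xi$. An SCM without latent variables is *simple* if it has exactly one solution for each input and each intervention (Bongers et al., 2021).

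### 1.2 DYNAMICAL SYSTEMS

Let $\mathcal D$ be the system $\dot x=f(x)$, with $f$ real analytic, and let $x^*$ be a fixed point. We write $A(x)=Df(x)$ and $A=A(x^*)$. The matrix $A_J$ consists of the rows in $J$, and $A_{JK}$ of the rows in $J$ and the columns in $K$.

We index interventions by the set $J$ of variables left free. The system $\mathcal D^J$ is
$$\dot x_J=f_J(x),\qquad \dot x_{-J}=0 .$$
Let $R^J(x)$ be the limit of its trajectory from $x$, if it exists, and put $R=R^{\mathcal I}$. The equilibrium reached from the initial state $e$ under $\mathrm{do}(-J,\xi)$ is then $R^J(e_J,\xi)$.

A *constant of motion* of $\mathcal D^J$ is an analytic function $G$ near $x^*$ with $\partial_JG\,f_J=0$. If no system is named, we mean $\mathcal D$. Functions are *independent* if their differentials at $x^*$ are.

**Definition 1.** The fixed point $x^*$ is *regular* if for each $J$ there is an integer $r(J)$ such that, at every $x$ near $x^*$ with $f_J(x)=0$:

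- $A_{JJ}(x)$ has $r(J)$ eigenvalues with negative real part;
- the zeros of $f_J(\cdot,x_{-J})$ near $x_J$ form a manifold of dimension $|J|-r(J)$.

This is a local, exponential version of the structural semistability of Blom et al. (2019). It allows interventions that destroy all fixed points. It implies that $A_{JJ}(x)$ has rank $r(J)$ and is Hurwitz on its image. We write $\Pi_J(x)$ for the projection onto this image along the kernel, and $\Pi_J=\Pi_J(x^*)$.

**Lemma 1.** *Let $x^*$ be regular. For each $J$ there is an analytic map $\tilde R^J$ near $x^*$ such that $R^J(x)=\tilde R^J(x)$ whenever $x$ is near $x^*$ and $f_J(\cdot,x_{-J})$ has a zero near $x_J^*$. In that case the trajectory stays near $x^*$ and converges exponentially. At each zero $a$ of $f_J$ near $x^*$, we have $\partial_J\tilde R^J_J(a)=1-\Pi_J(a)$.*

The proof is in Supplement A.

**Definition 2.** Let $U$ be an open box around $x^*$ and $\varepsilon\ge0$. An SCM is *$\varepsilon$-accurate on $U$* if the following holds for all $J$, $e\in U$ and $\xi\in U_{-J}$. Under $\mathrm{do}(-J,\xi)$ it has a solution exactly when $R^J(e_J,\xi)$ exists, and the non-latent part of every solution is within $\varepsilon$ of that point.

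For $\varepsilon=0$ this is the notion of completely capturing the causal semantics in Blom et al. (2019), required for every distribution of initial states in $U$, including point masses.

## 2 SYSTEMS THAT ADMIT AN SCM

We first identify what goes wrong in the enzyme reaction, and then state the classification.

### 2.1 THE ENZYME REACTION REVISITED

**Example 1.** The basic enzyme reaction is
$$\dot S=k_0-k_1SE+k_{-1}C,\qquad \dot C=-\dot E=k_1SE-(k_{-1}+k_2)C,\qquad \dot P=k_2C-k_3P .$$
Without intervention, $C$ tends to $k_0/k_2$ and the equilibrium does not depend on $S(0)$. Under $\mathrm{do}(C=k_0/k_2)$, the difference $S-E$ is conserved, so the equilibrium does depend on $S(0)$ (Blom et al., 2019). Thus holding $C$ at the value that it would have reached anyway changes the outcome. This violates composition, and the cause is a constant of motion that exists only after the intervention.

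### 2.2 THE CLASSIFICATION

**Definition 3.** $\mathcal D$ satisfies the *rank condition* if $\operatorname{rank}A_J(x)=\operatorname{rank}A_{JJ}(x)$ for all $J$ and all fixed points $x$ near $x^*$.

If it fails, some $w$ has $w^\top A_{JJ}(x)=0\neq w^\top A_J(x)$. To first order, $w^\top x_J$ then integrates a signal from outside $J$.

**Definition 4.** $\mathcal D$ has *Lie form* near $x^*$ if there are:

- disjoint nonempty *pools* $S_1,\dots,S_m\subseteq\mathcal I$, with analytic aggregates $y_a=h_a(x_{S_a})$ all of whose first partial derivatives are nonzero at $x^*$;
- a Lie algebra $\mathfrak g$ of vector fields $\sum_a(\alpha_a+\beta_ay_a+\gamma_ay_a^2)\,\partial/\partial y_a$ with constant $\alpha_a,\beta_a,\gamma_a$, having a basis $Y_1,\dots,Y_q$ that is linearly independent at $y^*=h(x^*)$,

such that $m-q=p-\operatorname{rank}A$ and, for some analytic rates $v_k$,
$$\dot y=\sum_{k=1}^q v_k(x)\,Y_k(y).\tag{1}$$

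Constant fields $Y_k$ give the stoichiometric form $\dot y=Nv(x)$. The equality $m-q=p-\operatorname{rank}A$ says that the invariants of $\mathfrak g$ account for all memory of the initial state.

**Theorem 1.** *Let $x^*$ be regular. Consider these statements, each on some box $U$ around $x^*$.*

**(a)** *Some SCM, possibly with latent variables, is $0$-accurate.*

**(b)** *For every $\varepsilon>0$ some SCM, possibly with latent variables, is $\varepsilon$-accurate.*

**(c)** *Composition holds: if $K\subseteq J$, $x\in U$ and $\bar x=R^J(x)\in U$, then $R^K(x_K,\bar x_{-K})=\bar x$.*

**(d)** *For all $J$, $e\in U$ and piecewise continuous $\zeta:[0,\infty)\to U_{-J}$ with a limit $\xi\in U_{-J}$, the solution of $\dot x_J=f_J(x_J,\zeta(t))$ from $e_J$ has a limit that depends only on $e_J$ and $\xi$.*

**(e)** *No intervention creates a constant of motion: for every $J$, the unintervened system has $|J|-r(J)$ independent constants of motion that depend only on $x_J$.*

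**(f)** *$\mathcal D$ satisfies the rank condition and has Lie form.*

*Then*
$$(a)\Leftrightarrow(b)\Leftrightarrow(c)\ \Leftarrow\ (d)\Leftrightarrow(e)\Leftrightarrow(f).$$
*If $A$ is nonresonant (Definition 5), all six are equivalent. The SCMs in (b) can be chosen simple.*

Condition (d) is a dynamical form of treatment-variation irrelevance (VanderWeele, 2009). The theorem is the combination of Theorems 2 to 5.

## 3 FROM COMPOSITION TO SCM

We show that composition rules out divergence, and that no other axiom is needed for an SCM to exist.

**Lemma 2.** *Assume (c). Then each $R^J$ is defined and analytic near $x^*$. The set $M_J=\{f_J=0\}$ is a manifold with coordinates $((1-\Pi_J)x_J,\,x_{-J})$, and $\operatorname{rank}A_J(x)=r(J)$ on it.*

*Proof.* By Lemma 1, $R$ is analytic near $x^*$. Composition and Lemma 1 give $\tilde R^J(x_J,R(x)_{-J})=R(x)$. Since $R$ is constant along trajectories of $\mathcal D$, differentiation along $f$ gives
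$$\partial_J\tilde R^J_J\big(x_J,R(x)_{-J}\big)\,f_J(x)=0 .$$
The matrix is close to $1-\Pi_J$, so it is injective on $\ker\Pi_J$. Hence $\Pi_Jf_J(x)=0$ implies $f_J(x)=0$.

By the implicit function theorem, $\{\Pi_Jf_J=0\}$ has the stated coordinates. So $f_J(\cdot,\xi)$ has a zero for every nearby $\xi$, and $R^J=\tilde R^J$. Finally, $f_J$ vanishes on a manifold of codimension $r(J)$, so $\operatorname{rank}A_J(x)\le r(J)=\operatorname{rank}A_{JJ}(x)$ there. ∎

**Theorem 2.** *Conditions (a), (b) and (c) are equivalent, and the SCMs in (b) can be chosen simple.*

*Proof.* Clearly (a) implies (b).

*(b) ⇒ (c).* Shrink $U$ so that Lemma 1 applies. Take $K,J,x,\bar x$ as in (c), and use the input $e=x$. The $\varepsilon$-accurate SCM has a solution under $\mathrm{do}(-J,x_{-J})$, with non-latent part $x^\varepsilon\to\bar x$. The same values solve it under $\mathrm{do}(-K,x^\varepsilon_{-K})$. So for small $\varepsilon$ the point $R^K(x_K,x^\varepsilon_{-K})$ exists, and it tends to $\bar x$. It is a zero of $f_K$ in $U$, so it equals $\tilde R^K(x_K,x^\varepsilon_{-K})$. In the limit, $\tilde R^K(x_K,\bar x_{-K})=\bar x$. Since $f_K(\bar x)=0$, Lemma 1 lets us drop the tilde.

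For the converses, take $U$ so small that (c) holds and all $R^J$ are Lipschitz on it. Extend each $R^J$ by the identity outside $U$. We prove accuracy on a box $U'\subseteq U$ whose images $R^J(U')$ lie in $U$. The case $J=\emptyset$ is trivial.

*(c) ⇒ (a).* Add a latent variable $L\subseteq\mathcal I$ with equation $L=L$. Let the equation of $x_j$ be $x_j=x_j$ if $j\in L$ and $x=R^L(e_L,x_{-L})$, and $x_j=x_j+1$ otherwise. Under $\mathrm{do}(-J,\xi)$ there is a solution with $L=J$. Every solution has $L\supseteq J$ and $x=R^L(e_L,\xi_{-L})$, so $x=R^J(e_J,\xi)$ by composition.

*(c) ⇒ (b), with simple SCMs.* We store the identity of an intervention in fine details of its outcome, an idea related to the abstraction theorem of Ibeling and Icard (2023).

Fix $e$ and $\delta>0$. The grids $Q_k=\delta(\mathbb Z+\frac1{k+1})$, $k\ge1$, are disjoint. A number has *level* $k$ if it lies in $Q_k$, and level $0$ if it lies in no grid. An *experiment* is a pair $(J,\xi)$ with $J\ne\emptyset$ and $\xi\in\mathbb R^{-J}$. Its *record* is $R^J(e_J,\xi)$ with the coordinates in $J$ rounded down to $Q_k$, where $k$ is the least positive integer above all levels in $\xi$. A record determines its experiment, because $J$ is its set of coordinates of top level.

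Say that $(J',\xi')$ *covers* $(J,\xi)$ if $J'\supsetneq J$ and its record equals $\xi$ outside $J$. At most one experiment covers $(J,\xi)$, because $J'\setminus J$ must be the set of top-level coordinates of $\xi$. By downward induction on $|J|$, call an experiment *primary* if no primary experiment covers it.

Let the equation of $x_j$ be $x_j=x_j$ if $x$ is the record of a primary experiment that leaves $j$ free, and $x_j=x_j+1$ otherwise. This is measurable in $(x,e)$. Under $\mathrm{do}(-J,\xi)$ there is exactly one solution:

- If $(J,\xi)$ is primary, the solution is its record, and the error is at most $\delta$ in each coordinate.
- Otherwise it is the record of the primary $(J',\xi')$ that covers it. This is within $\delta$ of $\bar x=R^{J'}(e_{J'},\xi')=R^J(e_J,\bar x_{-J})$. Since $\bar x_{-J}$ is within $\delta$ of $\xi$, the error is $O(\delta)$. ∎

These SCMs are discontinuous. Section 6 gives analytic ones for reaction networks.

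## 4 FROM COMPOSITION TO CONSTANTS OF MOTION

We now relate the causal conditions to conservation laws.

### 4.1 GRADUAL INTERVENTIONS

**Lemma 3.** *Let $x^*$ be any fixed point. Suppose that for each $J$ the matrix $A_{JJ}$ has $r(J)$ eigenvalues with negative real part, and that there is a vector $H^J(x_J)$ of $|J|-r(J)$ independent constants of motion. Then $x^*$ is regular, and for small $U$ the solution in (d) converges to the unique nearby solution of*
$$f_J(x_J,\xi)=0,\qquad H^J(x_J)=H^J(e_J).\tag{2}$$

*Proof.* Differentiating $DH^Jf_J=0$ gives $DH^J(x_J^*)A_{JJ}=0$. So $A_{JJ}$ has rank $r(J)$, its image is $\ker DH^J(x_J^*)$, and it is Hurwitz there. Hence $z=\Pi_Jx_J$ and $c=H^J(x_J)$ are local coordinates. In them the driven system is $\dot c=0$, $\dot z=F(z,c,\zeta(t))$, with $\partial_zF$ Hurwitz at $x^*$. By the implicit function theorem, $F(\cdot,c,\xi)$ has a unique nearby zero $z^*(c,\xi)$. This gives regularity.

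Choose an inner product in which $\partial_zF$ has negative definite symmetric part near $x^*$. Then, for some $\kappa,\kappa'>0$,
$$\tfrac{d}{dt}|z-z^*|\le-\kappa|z-z^*|+\kappa'|\zeta(t)-\xi| .$$
So $z$ stays in the neighbourhood and tends to $z^*$. ∎

In the language of CCMs, (2) says that each conservation law is active as long as none of its variables is a target, and that these laws and the equations $f_j=0$ form a complete model.

**Theorem 3.** *Conditions (d) and (e) are equivalent, and they imply (c).*

*Proof.* Lemma 3 shows that (e) implies (d). It also gives (c), because $\bar x=R^J(x)$ satisfies $f_K(\bar x)=0$ and $H^K(\bar x_K)=H^K(x_K)$ for $K\subseteq J$.

Assume (d) and put $G(x_J)=R^J_J(x_J,x^*_{-J})$. By Lemma 1, $G$ is analytic and has rank $|J|-r(J)$ at $x_J^*$. Let $\zeta$ equal $\xi'$ before time $t$ and $x^*_{-J}$ afterwards. The limit $G(x_J(t))$ does not depend on $t$. So $DG(e_J)f_J(e_J,\xi')=0$ for all nearby $e_J$ and $\xi'$, which is (e). ∎

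### 4.2 PERFECT INTERVENTIONS

Composition compares a perfect intervention only with the paths that the targets follow on their own. We show that this already forces (e), unless the Jacobian has a resonance.

**Definition 5.** Suppose that $\operatorname{rank}A_J=\operatorname{rank}A_{JJ}$ for all $J$. A *circuit* is a minimal set $C$ of linearly dependent rows of $A$. Let row $j\notin C$ lie in their span, and put $J=C\cup\{j\}$. Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$ on $\mathbb R^J$ that are invariant under translation by $\ker A_{JJ}$. Define $\mathcal L:\mathcal P_n\to\mathcal P_n$ by
$$(\mathcal LP)(u)=\int_0^1(\partial_CP)\big(u-\theta\,(\Pi_Ju)_j\,\mathbf 1_j\big)\,A_{CJ}u\;d\theta ,$$
where $\mathbf 1_j$ is the $j$th unit vector. We call $A$ *resonant* if it has a zero row, or if $\mathcal L$ is singular for some $C$, $j$ and $n\ge1$. All other Jacobians, including those that violate the rank equalities, are *nonresonant*.

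**Proposition 1.** *Let $x^*$ be regular and let $A$ have no zero row.*

1. *For almost all $\tau$ near $(1,\dots,1)$, the system $\dot x_i=\tau_if_i(x)$ has a nonresonant Jacobian.*
2. *If some positive diagonal $D$ satisfies $u^\top DAu<0$ whenever $Au\ne0$, then $A$ is nonresonant. This includes symmetric $A$.*

The proof is in Supplement B.

**Theorem 4.** *If $A$ is nonresonant, then (c) implies (e).*

*Proof.* By Lemma 2, the left kernel of $A_J$ has dimension $|J|-r(J)$. It is spanned by the dependencies of the circuits in $J$. So let $C$ be a circuit, with $w^\top A_C=0$ and $w\neq0$. It suffices to find a constant of motion that depends only on $x_C$ and has gradient $w$ at $x^*$.

Put $H=w^\top R^C_C$. By Lemma 2, $w^\top x_C$ and $x_{-C}$ are coordinates on $M_C$. Every constant of motion of $\mathcal D^C$ factors through $R^C$, so it is a function of $H$ and $x_{-C}$. Also $dH(x^*)=w^\top dx_C$, because the two agree on $\mathbb R^C$ and on the tangent space of $M_C$.

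We claim that for each $j\notin C$, the direction of $\partial_CH$ does not depend on $x_j$. Since $\partial_CH\,f_C=0$, the claim makes $H(x_C,x^*_{-C})$ the required constant of motion.

Put $J=C\cup\{j\}$, write $(z,s)=(x_C,x_j)$, and suppress the parameters $x_{-J}$. Let $T=R^J_j$. Composition gives
$$R^C\big(z,T(z,s)\big)=R^J(z,s).\tag{3}$$

*Case 1: $r(J)=r(C)+1$.* Put $G=w^\top R^J_C$. The left kernel of $A_J$ is spanned by $(w,0)$. As above, every constant of motion of $\mathcal D^J$ is therefore a function of $G$ and the parameters. In particular $T=\psi(G)$, and (3) gives $G=H(z,\psi(G))$. Since $\partial_sH(x^*)=0$, the implicit function theorem shows that $G$ does not depend on $s$. So $G$ is also a constant of motion of $\mathcal D^C$, and its nonzero gradient $\partial_zG$ is parallel to $\partial_zH$. This proves the claim.

*Case 2: $r(J)=r(C)$.* The manifolds $M_J\subseteq M_C$ have equal dimension, so near $x^*$ they are one connected manifold $M$.

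We first normalize $H$. On $M$ we have $\partial_sH=\psi(H,s)$ for an analytic $\psi$. Solve $\partial_s\chi+\psi\,\partial_c\chi=0$ with $\chi(c,x_j^*)=c$, and replace $H$ by $\chi(H,s)$. The new $H$ is still a constant of motion of $\mathcal D^C$, and $\partial_zH$ has the same direction. In addition, $\phi=\partial_sH$ now vanishes on $M$. It suffices to prove $\phi\equiv0$.

By (3), $H(z,T)=H(R^J(z,s))$. So both $H(z,T)$ and $T$ are constants of motion of $\mathcal D^J$, which gives the first of the identities
$$(\partial_zH)(z,T)\,f_C(z,s)=0,\qquad(\partial_zH)(z,s)\,f_C(z,s)=0 .$$
The analytic function $T-s$ is not identically zero, since otherwise $f_j\equiv0$ and $A$ would have a zero row. Subtracting and dividing by $T-s$ gives
$$\int_0^1(\partial_z\phi)\big(z,\,s+\theta(T-s)\big)\,f_C(z,s)\,d\theta=0.\tag{4}$$

Suppose that $\phi\not\equiv0$. Let $n\ge1$ be the least order of a partial derivative of $\phi$ that does not vanish identically on $M$. For $a\in M$, let $P_a$ be the Taylor term of degree $n$ of $\phi$ at $a$. The derivatives of order $n-1$ vanish on $M$, so $P_a$ is invariant under translation by the tangent space of $M$ at $a$. This space meets $\mathbb R^J$ in $\ker A_{JJ}(a)$, and together with $\mathbb R^J$ it spans $\mathbb R^p$. By analyticity, $P_a|_{\mathbb R^J}$ is therefore nonzero for a dense set of $a\in M$.

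Substitute $x=a+\epsilon u$ in (4), with $u\in\mathbb R^J$. By Lemma 1,
$$T-s=-\epsilon(\Pi_J(a)u)_j+O(\epsilon^2),\qquad f_C=\epsilon A_{CJ}(a)u+O(\epsilon^2).$$
The coefficient of $\epsilon^n$ says that $P_a|_{\mathbb R^J}$ lies in the kernel of the operator $\mathcal L$ formed from $A(a)$. As $A_{JJ}(a)$ has constant rank, this operator and its domain depend continuously on $a$. In degree $n$ it is invertible at $x^*$, and hence nearby. This is a contradiction. ∎

## 5 FROM CONSTANTS OF MOTION TO LIE ALGEBRAS

We now determine all systems that satisfy (e). The first step is a separability argument in the style of Leontief (1947). The second builds a flat connection, as Cariñena et al. (2007) do for superposition rules. We use one classical result.

*Lie's theorem* (Lie, 1880; Olver, 1995, Ch. 2). A finite-dimensional Lie algebra of analytic vector fields near a point of $\mathbb R$, not all vanishing there, is spanned in a suitable analytic coordinate by the first one, two or three of $\partial_y,\ y\partial_y,\ y^2\partial_y$.

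**Theorem 5.** *Conditions (e) and (f) are equivalent.*

*Proof of (e) ⇒ (f).* At a fixed point $x$ we have $DH^JA_J(x)=0$, which gives the rank condition.

Let $H=H^{\mathcal I}$, with $d=p-\operatorname{rank}A$ components. By (2), $R$ is a function of $H$, and hence so is every constant of motion. Let $W_J(x)$ consist of the vectors in the row space of $DH(x)$ that are supported in $J$. It contains the rows of $DH^J$. At $x^*$ it annihilates $A_J$, so its dimension is at most $|J|-r(J)$ there, and also nearby by semicontinuity. Thus, near $x^*$,
$$W_J(x)\text{ is the row space of }DH^J(x_J).\tag{5}$$

*Step 1: the pools.* The columns $(\partial_iH)_{i\in I}$ have rank $d-\dim W_{-I}(x)$, which is constant. Discard the zero columns, and let $S_1,\dots,S_m$ be the classes of parallel columns.

Fix a class $S_a$ and $i\in S_a$. There are nowhere vanishing functions $\rho_l$, $l\in S_a$, such that $\partial_lG=\rho_l\,\partial_iG$ for every constant of motion $G$. If $k\notin S_a$, then $\partial_iH$ is not a multiple of $\partial_kH$. So some vector in $W_{-\{k\}}(x^*)$ has a nonzero $i$th entry. By (5), there is a constant of motion $G$ that does not depend on $x_k$ and has $\partial_iG(x^*)\ne0$. Hence $\rho_l=\partial_lG/\partial_iG$ does not depend on $x_k$. It follows that $\rho_l$ depends only on $x_{S_a}$.

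Take any constant of motion with $\partial_iG(x^*)\ne0$ and set $h_a(x_{S_a})=G(x_{S_a},x^*_{-S_a})$. Then $\partial_lh_a=\rho_l\,\partial_ih_a\ne0$. The $S_a$-gradient of every constant of motion is a multiple of $\nabla h_a$. So all constants of motion are functions of $y=h(x)$.

Write $H=\bar H(y)$ and $\Delta(y)=\ker D\bar H(y)$. This is an involutive distribution of rank $q=m-d$ that contains $\dot y$. It has two further properties.

1. No nonzero vector of $\Delta$ is supported on one or two coordinates, because the columns of $D\bar H$ are nonzero and pairwise independent.
2. The image of $\Delta(y)$ under deletion of coordinate $a$ does not depend on $y_a$. Indeed, by (5) with $J=-S_a$, its annihilator is spanned by differentials of functions of $y_{-a}$.

*Step 2: the Lie algebra.* Let $Z$ be a section of $\Delta$. By property 2, there is a section $\nabla_aZ$ of $\Delta$ with
$$(\nabla_aZ)_c=\partial Z_c/\partial y_a\quad\text{for all }c\ne a .$$
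By property 1 it is unique. Uniqueness gives the Leibniz rule, so $\nabla$ is an analytic connection on $\Delta$. The section $\nabla_a\nabla_bZ-\nabla_b\nabla_aZ$ vanishes outside coordinates $a$ and $b$, so it is zero by property 1. Hence $\nabla$ is flat. Its parallel sections form a vector space $\mathfrak g$ of dimension $q$, and any basis $Y_1,\dots,Y_q$ is a frame of $\Delta$. This gives (1).

A section is parallel exactly when each component $Z_c$ depends only on $y_c$. Brackets preserve this property, and they preserve tangency to $\Delta$. So $\mathfrak g$ is a Lie algebra.

*Step 3: the coordinates.* The $a$th components of $\mathfrak g$ form a finite-dimensional Lie algebra $\mathfrak g_a$ on a line. If they all vanish at $y_a^*$, then $W_{S_a}(x^*)\neq0$. By (5) this persists nearby, so $dy_a$ annihilates $\Delta$ and $\mathfrak g_a=0$. Otherwise Lie's theorem gives a coordinate in which $\mathfrak g_a$ consists of polynomials of degree at most two. We absorb this change of coordinate into $h_a$.

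*Proof of (f) ⇒ (e).* Let $Y$ be the $m\times q$ matrix with columns $Y_k$, so that $Dh\,f=Yv$. At a fixed point $x$ near $x^*$ we have $v=0$, and so $Dh\,A(x)=Y\,Dv$. Thus $\lambda\mapsto\lambda\,Dh$ maps the left kernel of $Y$ injectively into that of $A(x)$. Both have dimension $m-q$, so the map is a bijection.

Given $J$, let $B$ index the pools contained in $J$. The vector $\lambda\,Dh$ is supported in $J$ exactly when $\lambda$ is supported in $B$. By the rank condition, the left kernel of $Y_B$ has dimension $|J|-r(J)$ at every nearby fixed point.

Along a trajectory,
$$\tfrac d{dt}Y_k=\sum_lv_l\big(DY_l\,Y_k+[Y_l,Y_k]\big).$$
Each $DY_l$ is diagonal. So $\dot Y_B=\Lambda Y_B+Y_B\Gamma$, with matrices $\Lambda$ and $\Gamma$ of size $O(|v|)$. By Lemma 1 these are integrable on $[0,\infty)$. Hence the limit of $Y_B$ differs from its initial value by invertible factors on both sides. It follows that $Y_B$ has constant rank in a full neighbourhood of $y^*$.

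The columns of $Y_B$ are vector fields in the variables $y_B$, and their span is closed under brackets. The Frobenius theorem gives $|J|-r(J)$ independent common invariants. These depend only on $x_J$, and they are conserved by (1). ∎

The conservation laws can be written out explicitly (Supplement C).

**Corollary 1.** *Assume (e). The aggregates can be chosen so that, locally off finitely many hyperplanes in $y$, all constants of motion are functions of finitely many conserved quantities*
$$\ell_0(y)+\sum_kc_k\log|\ell_k(y)|,$$
*where $\ell_0$ and the $\ell_k$ are linear forms.*

The next example shows that the rank condition alone does not suffice, and that the Möbius case occurs.

**Example 2.** Consider five repelling oscillators near $\theta_k^*=2\pi k/5$:
$$\dot\theta_j=\sum_k\sin(\theta_j-\theta_k)=\operatorname{Im}\big(e^{\mathrm i\theta_j}\bar Z\big),\qquad Z=\sum_ke^{\mathrm i\theta_k}.$$
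For $|J|\ge2$ we have $f_J=0$ exactly when $Z=0$, and there $A_{jk}=-\cos(\theta_j-\theta_k)$. So $\theta^*$ is regular with $r(J)=\min(|J|,2)$, and the rank condition holds. Since $A$ is symmetric, it is nonresonant.

Varying $\theta_4$ and $\theta_5$ moves $Z$ over an open set. A constant of motion in $\theta_1,\theta_2,\theta_3$ is therefore annihilated by $\sum\cos\theta_j\,\partial_j$, by $\sum\sin\theta_j\,\partial_j$, and by their bracket $\sum\partial_j$. These fields span $\mathbb R^3$, so (e) fails. By Theorem 1, the system is not a limit of SCMs.

Now add $-\sum_k(\theta_k-\theta_k^*)$ to every equation. Then $A_{jk}=-1-\cos(\theta_j^*-\theta_k^*)$, so $A_{JJ}$ has $\min(|J|,3)$ negative eigenvalues. The variables $y_j=\tan(\theta_j/2)$ obey a common Riccati equation, so their cross-ratios are conserved (Marvel et al., 2009). By Lemma 3 and Theorem 1, all six conditions hold, with $\mathfrak g=\mathfrak{sl}_2(\mathbb R)$.

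## 6 REACTION NETWORKS AND CAUSAL GRAPHS

We apply the classification to biochemical systems and to conditional independence.

### 6.1 REACTION NETWORKS

**Theorem 6.** *Let $f=Nv$ with $N$ constant, and let $x^*$ be regular with $\operatorname{rank}A=\operatorname{rank}N$. Whether or not $A$ is resonant, each of (a)–(f) is equivalent to*
$$\operatorname{rank}A_{JJ}=\operatorname{rank}N_J\quad\text{for all }J.\tag{6}$$
*In that case, for small $\delta>0$, the analytic SCM*
$$x_i=e_i+f_i(x)/\delta\tag{7}$$
*has a unique solution near $x^*$ for all nearby inputs and intervention values, and this solution is within $O(\delta)$ of the equilibrium. The neighbourhoods do not depend on $\delta$.*

*Proof.* The images of $A$ and $N$ agree, so $\operatorname{rank}A_J=\operatorname{rank}N_J$. Each of (a)–(f) implies (c), and hence (6) by Lemma 2. Conversely, under (6) the left kernel of $N_J$ supplies the constants of motion in (e), which implies the other conditions.

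The solutions of (7) under $\mathrm{do}(-J,\xi)$ are the points $x_J=e_J+z$ with $z\in\operatorname{im}N_J$ and $f_J(e_J+z,\xi)=\delta z$. The matrix $A_{JJ}$ is invertible on $\operatorname{im}N_J=\operatorname{im}A_{JJ}$. So the implicit function theorem applies at $\delta=0$, where the equations reduce to (2). ∎

Equation (7) describes the same reactions in a slowly diluted vessel with feed $e$. Craciun and Feinberg (2006) use a similar perturbation to study multiple equilibria.

**Example 1 (continued).** At a positive point put $\alpha=k_1E$, $\beta=k_1S$ and $\kappa=k_{-1}+k_2$. The Jacobian on $(S,E,C)$ is
$$\begin{pmatrix}-\alpha&-\beta&k_{-1}\\-\alpha&-\beta&\kappa\\ \alpha&\beta&-\kappa\end{pmatrix},$$
and freeing $P$ only adds the eigenvalue $-k_3$. The diagonal is negative, and the principal minor on $\{S,C\}$ is $\alpha k_2>0$. The blocks on $\{S,E\}$, $\{E,C\}$ and $\{S,E,C\}$ each have one zero eigenvalue, with the others stable. In these three cases the fixed points, if any, form a curve. So every positive fixed point is regular.

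Condition (6) fails for $J=\{S,E\}$. Hence the enzyme reaction is not a limit of SCMs, even with latent variables. This strengthens Theorem 1 of Blom et al. (2019).

If the substrate also decays at a rate $k_4>0$, the minor on $\{S,E\}$ becomes $k_4\beta$. Lemma 3 then applies with the single law $C+E$, and all six conditions hold. The equilibrium still depends on $C(0)+E(0)$.

**Corollary 2.** *A mass-action network satisfies (a)–(f) near every positive complex-balanced fixed point.*

*Proof.* Let reaction $\rho$ turn the complex $a_\rho$ into $b_\rho$, with flux $\varphi_\rho>0$ at $x^*$. Complex balance means that inflow equals outflow at each complex (Horn and Jackson, 1972). So $\sum\varphi_\rho(w^\top a_\rho)^2=\sum\varphi_\rho(w^\top b_\rho)^2$ for all $w$. With $D=\operatorname{diag}(1/x_i^*)$ and $w=Du$, this gives the standard identity
$$u^\top DAu=\sum_\rho\varphi_\rho\,(w^\top a_\rho)\,w^\top(b_\rho-a_\rho)=-\tfrac12\sum_\rho\varphi_\rho\big(w^\top(b_\rho-a_\rho)\big)^2 .$$
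Take $0\ne u\in\operatorname{im}N_J$, extended by zeros. Since $w^\top u>0$, the vector $w$ is not orthogonal to all columns $b_\rho-a_\rho$ of $N$, and the expression is negative. So $A_{JJ}$ is Hurwitz on $\operatorname{im}N_J$. Lemma 3 applies with $r(J)=\operatorname{rank}N_J$, giving regularity and (e). ∎

### 6.2 THE MARKOV PROPERTY

Give each variable a regime indicator $F_i$, which is either "idle" or a target value. Let $\mathcal G$ have the edges $F_i\to i$, and an edge $i\to j$ whenever $i\neq j$ and $f_j$ depends on $x_i$.

The *acyclification* of $\mathcal G$ replaces the edges inside each strongly connected component by bidirected edges between all its nodes, and points each outside parent of the component to all of them. Then σ-separation in $\mathcal G$ is d-separation in the acyclification (Forré and Mooij, 2017; Bongers et al., 2021).

**Corollary 3.** *Assume any of (a)–(f). Let the initial values $E_i$ and the indicators $F_i$ be jointly independent, with initial and target values near $x^*$. Then the equilibrium $X$ and the indicators satisfy every conditional independence given by σ-separation in $\mathcal G$.*

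*Proof.* Let $J$ be the set of idle variables, and $K\subseteq\mathcal I$ a strongly connected component. By composition,
$$X_K=R_K^{K\cap J}\big(E_{K\cap J},\,F_{K\setminus J},\,X_{-K}\big).$$
The right side depends on $X_{-K}$ only through the parents of $K$. So $(X,F)$ solves an acyclic SCM whose graph is contained in the acyclification, and the d-separation theorem applies. ∎

Independent random rate constants can be included in Theorem 6 and Corollary 3 as variables with zero derivative, since this preserves the hypotheses of Lemma 3.

Regularity alone does not give the Markov property. For $\dot x_1=-x_1$ and $\dot x_2=\dot x_3=x_1$, the equilibrium is $(0,\,E_2+E_1,\,E_3+E_1)$. So $X_2$ and $X_3$ are dependent given $X_1$ whenever $E_1$ is not constant.

## 7 CONCLUSION

Near a regular nonresonant fixed point, a system can be captured by an SCM with latent variables, or approximated by simple SCMs, exactly when it satisfies the rank condition and has Lie form. For biochemical networks this gives a test for the tenability of SCMs. Complex-balanced networks pass it, whatever their conservation laws. The enzyme reaction fails it because $S-E$ integrates $k_0-k_2C$. Systems that fail need the extra generality of CCMs even for an approximate description.

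We have not settled whether nonresonance can be dropped from Theorem 4 when $A$ has no zero row. Degenerate fixed points, and interventions that move a system between basins of attraction, also lie outside the classification.

## Supplementary Material

### A Convergence near a regular fixed point

*Proof of Lemma 1.* Put $x^*=0$. The functions $z=\Pi_Jf_J(x)$, $c=(1-\Pi_J)x_J$ and $\xi=x_{-J}$ are local analytic coordinates, which we restrict to a product of balls. Let $b(c,\xi)$ be the value of $f_J$ at $(0,c,\xi)$. The zeros of $f_J$ are given by $z=0$ and $b=0$. By regularity, the zero set of $b(\cdot,\xi)$ is open. It is also closed, so it is empty or the whole ball.

Hence $\tilde f_J=f_J-b(c,\xi)$ agrees with $f_J$ for every $\xi$ at which $f_J$ has a zero, including $\xi=0$. Since $\tilde f_J$ vanishes on $\{z=0\}$, the system $\dot x_J=\tilde f_J$, $\dot x_{-J}=0$ has the form
$$\dot z=B(x)z,\qquad\dot c=B'(x)z,\qquad\dot\xi=0 .$$
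Here $B$ and $B'$ are analytic, and $B(0)$ is the restriction of $A_{JJ}$ to its image, which is Hurwitz.

Extend this system to a complex neighbourhood of $0$. A quadratic Lyapunov function for $B(0)$ shows that $z$ decays exponentially and uniformly, while $c$ moves by $O(|z(0)|)$. On a smaller neighbourhood, the flow therefore exists for all $t\ge0$ and converges uniformly. Its limit $\tilde R^J$ is holomorphic, and the derivatives converge too. At a zero $a$ of $f_J$, the derivative in $x_J$ is $\lim_{t\to\infty}e^{tA_{JJ}(a)}=1-\Pi_J(a)$. ∎

### B Nonresonance

*Proof of Proposition 1.* We may assume the rank equalities. Fix $C$, $j$ and $n\geq1$, and put $J=C\cup\{j\}$ and $V=\operatorname{im}A_{JJ}$.

*Part 1.* For $\tau$ near $(1,\dots,1)$, rescaling preserves regularity, all ranks and $\ker A_{JJ}$. The new $\Pi_J$ projects onto $\operatorname{diag}(\tau_J)V$ along this kernel. So $\det\mathcal L$ on $\mathcal P_n$ is a rational function of $\tau$.

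Evaluate it at $\tau_C=(1,\dots,1)$ and $\tau_j=0$. There $\operatorname{diag}(\tau_J)V=\operatorname{im}A_{CC}\times\{0\}$, which is still a complement of the kernel, and $(\Pi_Ju)_j=0$. So $\mathcal L$ is differentiation along the linear field $A_{CC}$ on $\operatorname{im}A_{CC}$. Its eigenvalues are sums of $n$ numbers with negative real part. Hence the rational function is not identically zero, and its zeros form a null set. There are only countably many triples $(C,j,n)$.

*Part 2.* Rescale the variables so that $D=1$. Then $A_{JJ}+A_{JJ}^\top$ is negative semidefinite, with kernel $\ker A_{JJ}$. So $\ker A_{JJ}=\ker A_{JJ}^\top$, the projection $\Pi_J$ is orthogonal, and $u^\top A_{JJ}u<0$ on $V\setminus\{0\}$.

Put $b=\Pi_J\mathbf 1_j$. Row $j$ is nonzero and is a combination of the rows in $C$, so $0<|b|<1$. Let $\Sigma=1-bb^\top$, and identify $P\in\mathcal P_n$ with its restriction to $V$. Then
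$$(\mathcal LP)(u)=\int_0^1(DP)(u-\theta\,bb^\top u)\,\Sigma A_{JJ}u\,d\theta .$$

Choose a basis of $V$ that consists of eigenvectors of $\Sigma$, is orthonormal for the form $u^\top\Sigma^{-1}u$, and starts with a multiple of $b$. In this basis the matrix $B$ of $\Sigma A_{JJ}$ has negative definite symmetric part, and
$$\mathcal LP=\sum_{i,k}B_{ik}\,u_k\,\mathcal T\partial_iP .$$
Here $\mathcal T$ multiplies the monomial $u^\alpha$ by $\int_0^1(1-\theta|b|^2)^{\alpha_1}d\theta>0$.

Use the inner product $\langle u^\alpha,u^\beta\rangle=\alpha!\,\delta_{\alpha\beta}$ of normal form theory (Elphick et al., 1987), for which multiplication by $u_k$ is adjoint to $\partial_k$. Then
$$\langle\mathcal LP,P\rangle=\sum_{i,k}B_{ik}\langle\mathcal T\partial_iP,\partial_kP\rangle .$$
For $P\ne0$, the Gram matrix on the right is positive semidefinite and nonzero. So the sum is negative, and $\mathcal L$ is injective. ∎

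### C The explicit conservation laws

*Proof of Corollary 1.* By the proof of Theorem 5, the constants of motion are the invariants of $\mathfrak g$. Take a Levi decomposition of $\mathfrak g$ into its solvable radical $\mathfrak r$ and a semisimple part. If $\mathfrak g_a\cong\mathfrak{sl}_2(\mathbb R)$, then $\mathfrak r$ acts trivially on $y_a$, and exactly one simple factor acts on it, isomorphically. Otherwise $\mathfrak g_a$ is solvable and only $\mathfrak r$ acts. So $\mathfrak r$ and the simple factors act on disjoint sets of coordinates and can be treated separately.

Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is induced by a real Möbius map. After Möbius changes of coordinates, a simple factor therefore acts in the same way on all of its coordinates. Off the diagonals, its invariants are generated by logarithms of absolute cross-ratios, which have the stated form.

On the remaining coordinates, $Y\in\mathfrak r$ has components $\alpha_a(Y)+\beta_a(Y)y_a$. Group these coordinates by the functional $\beta_a$. Choose $Y_0\in\mathfrak r$ on which the distinct nonzero functionals take distinct nonzero values. Shift the coordinates so that $\alpha_a(Y_0)=0$ whenever $\beta_a\ne0$.

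Bracketing $Y$ with $Y_0$ a total of $k\ge1$ times gives the field $\sum_a\alpha_a(Y)\beta_a(Y_0)^k\partial_a$. By a Vandermonde argument, $\mathfrak r$ contains the translation $\sum_{a\in B}\alpha_a(Y)\partial_a$ for each group $B$ with $\beta_B\ne0$. For each such group, take a basis of the linear forms $\ell(y_B)$ that these translations annihilate.

Off the hyperplanes $\ell=0$, every invariant is locally a function of the quantities $\log|\ell|$ and of the $y_a$ with $\beta_a=0$. On these, $\mathfrak r$ acts by constant vector fields, since $Y\log|\ell|=\beta_B(Y)$ and $Yy_a=\alpha_a(Y)$. So the invariants are generated by linear combinations of them. ∎
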